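\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\ttinf}{2\to\infty}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
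\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Spectral embedding at all nodes at once:\\ a simultaneous central limit theorem for the\\ generalised random dot product graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral embedding represents each node of a graph by a vector. Under the generalised random dot product graph, the errors in these vectors are known to be asymptotically independent and Gaussian at any fixed number of nodes. This paper determines how many nodes such a statement can cover. For a graph with $n$ nodes and average degree of order $\nu\gtrsim\log n$, we couple the scaled errors with independent Gaussian vectors so that the largest discrepancy over $m\ge2$ given nodes is of order at most $\log m/\sqrt\nu$. We show that the discrepancy can be made to vanish if and only if $\log m=o(\sqrt\nu)$. In particular, the central limit theorem holds for the entire embedding exactly when $\nu\gg\log^2n$. We also find the exact constant in the uniform error bound, including when $\nu\asymp\log n$. For non-singular error covariances, we show that the largest studentised error obeys the extreme value law of a Gaussian sample exactly when $\nu\gg\log^3n$, which gives simultaneous confidence regions for all latent positions.
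\end{abstract}

\section{Introduction}
Much of the statistical analysis of networks begins by turning a graph into a point cloud. In spectral embedding, the points are the rows of a matrix of scaled eigenvectors of the adjacency matrix. One then fits a mixture model to them, encloses them in a simplex, or searches them for outliers. Each of these procedures uses every point, and the last two are driven by the most extreme.

The generalised random dot product graph (GRDPG) of \citet{rd} gives a model-based account of this point cloud. Building on results for the random dot product graph \citep{lyzinski,athreya,cape}, those authors prove two theorems about the adjacency spectral embedding of a graph with $n$ nodes and average degree of order $\nu\gg\log^{4c}n$, where $c>1$ is a universal constant. The first bounds the largest error, as an estimate of the latent positions, by a multiple of $\log^cn/\sqrt n$. The second says that the errors at $m$ nodes are asymptotically independent and Gaussian, for \emph{fixed} $m$. The first theorem covers all nodes but gives no distribution, and the second gives a distribution for a vanishing fraction of the nodes. Neither establishes the picture which motivates the methodology, in which the whole embedding is a sample from a Gaussian mixture.

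Both theorems have since been sharpened. Leave-one-out analysis gives uniform error bounds of order $(\log n/n)^{1/2}$ as soon as $\nu\gtrsim\log n$ \citep{afwz,lihua,xie}, and minimax lower bounds are studied by \citet{yan}. Under the same sparsity condition \citet{xie} proves a Berry--Esseen theorem for one row of the embedding, and Edgeworth expansions for single entries are given by \citet{xiezhang}. Two papers come closer to ours in treating a growing number of rows. \citet{fan} obtain a Gumbel limit for the maximum of pairwise test statistics over a growing group of nodes, in mixed membership models with separated eigenvalues and $\nu\gg\log^8n$. \citet{chang} obtain a Gumbel limit for the largest row-wise error of singular vectors when the noise is Gaussian to begin with. Each of these results concerns one scalar summary of the errors.

This paper approximates the joint distribution of all $n$ errors, and finds the range in which that is possible. Theorem~\ref{thm:clt} constructs independent Gaussian vectors which match the errors at $m$ nodes, scaled by $\sqrt n$, to within order $\log m/\sqrt\nu$. It allows $m=n$, assumes only $\nu\gtrsim\log n$, and places no new condition on the latent position distribution. Theorem~\ref{thm:lower} is a matching lower bound, so that the central limit theorem holds for $m$ nodes if and only if $\log m=o(\sqrt\nu)$. Theorems~\ref{thm:constant} and~\ref{thm:gumbel} turn the uniform error bound into a limit, with an explicit constant, and then into a limit law. Three thresholds result, each necessary and sufficient:
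\begin{center}
\begin{tabular}{ll}
$\nu\gg\log n$ & all errors are small relative to the scale of the latent positions;\\
$\nu\gg\log^2n$ & all errors are close to independent Gaussian vectors;\\
$\nu\gg\log^3n$ & the largest studentised error has the Gaussian extreme value law.
\end{tabular}
\end{center}
Sufficiency in the first line is known from the work cited above. To our knowledge the other two lines, and the exact constant, are new.

Section~\ref{sec:model} describes the embedding and the model. Section~\ref{sec:asymptotics} states the results and relates the proofs to earlier techniques. Section~\ref{sec:sbm} draws out some consequences for the stochastic block model, and Section~\ref{sec:conclusion} closes with what remains open. The proofs are in the Appendix.

\section{The graph, its embedding, and the model}\label{sec:model}
We observe one undirected graph on the nodes $1,\dots,n$, without self-loops, through its adjacency matrix $\bA$. The definitions in this section are those of \citet{rd}.

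\begin{definition}[Adjacency spectral embedding into $\R^d$]
Take the $d$ eigenvalues of $\bA$ of largest magnitude and place them, in decreasing order of signed value, in a diagonal matrix $\hat\bS$. Let $\hat\bU\in\R^{n\times d}$ hold corresponding orthonormal eigenvectors. The embedding is $\hat\bX=[\hat X_1,\dots,\hat X_n]^\top=\hat\bU|\hat\bS|^{1/2}$.
\end{definition}

Fix $p\ge1$ and $q\ge0$ with $p+q=d$. Let $\bJ$ be the diagonal matrix whose first $p$ diagonal entries are $1$ and whose last $q$ are $-1$, and write $\langle x,y\rangle=x^\top\bJ y$.

\begin{definition}[GRDPG with sparsity factor]
Let $F$ be a distribution on $\R^d$ whose support $\mathcal X$ satisfies $\langle x,y\rangle\in[0,1]$ for all $x,y\in\mathcal X$, and let $\rho_n\in(0,1]$. Draw $\xi_1,\dots,\xi_n$ independently from $F$, and set $X_i=\rho_n^{1/2}\xi_i$, $\bX=[X_1,\dots,X_n]^\top$ and $\bP=\bX\bJ\bX^\top$. Given $\bX$, the entries $\bA_{ij}$, $i<j$, are independent Bernoulli variables with means $\bP_{ij}$.
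\end{definition}

Throughout, $F$ is fixed, $\xi\sim F$, and we assume that
\begin{equation}\label{eq:standing}
\bDelta=\Ex(\xi\xi^\top)\ \text{is invertible},\qquad \nu:=n\rho_n\ge c_0\log n,
\end{equation}
where $c_0>0$ is an arbitrary constant. The set $\mathcal X$ then contains a basis of $\R^d$, against which all its points have bounded products, so it is compact.

\subsection{Special cases}
The stochastic block model is the case in which $\mathcal X$ is finite, with one point for each community. Under mixed membership $\mathcal X$ lies in the convex hull of those points, and under degree correction it lies on the rays through them.

\subsection{Identifiability}
The latent positions are determined only up to the group $\mathbb O(p,q)=\{\bM:\bM^\top\bJ\bM=\bJ\}$, so the embedding must be aligned with them. Suppose $\bX$ has rank $d$, and write $\bP=\bU\bS\bU^\top$, where $\bS$ holds the $d$ non-zero eigenvalues in decreasing order. Define $\bQ_\bX\in\mathbb O(p,q)$ by $\bX=\bU|\bS|^{1/2}\bQ_\bX$. Let $\bW_\star$ be the block diagonal matrix formed from the orthogonal polar factors of the $p\times p$ and $q\times q$ diagonal blocks of $\bU^\top\hat\bU$. Put $\bQ=\bQ_\bX^\top\bW_\star$, or $\bQ=\bI$ if $\bX$ is rank deficient. The objects of study are the scaled errors
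\[
\varepsilon_i=\sqrt n\,(\bQ\hat X_i-X_i),\qquad i=1,\dots,n.
\]

\section{Asymptotics}\label{sec:asymptotics}
Write $x^*=\bJ\bDelta^{-1}x$ and, for $\rho\in[0,1]$ and $x\in\mathcal X$,
\[
\bSigma_\rho(x)=\Ex\bigl[\langle x,\xi\rangle\,(1-\rho\langle x,\xi\rangle)\,\xi^*\xi^{*\top}\bigr].
\]
The cases $\rho=1$ and $\rho=0$ are the dense and sparse covariance matrices of \citet{rd}. They may be singular.

\subsection{Results for the joint distribution}
\begin{theorem}[Simultaneous central limit theorem]\label{thm:clt}
For each $n$ one can construct, jointly with $(\bX,\bA)$, independent standard Gaussian vectors $g_1,\dots,g_n\in\R^d$, independent of $\bX$, such that $Z_i=\bSigma_{\rho_n}(\xi_i)^{1/2}g_i$ have the following property. For every $K>0$ there is a constant $C=C(F,c_0,K)$ such that
\[
\Prob\left(\max_{i\le m}\|\varepsilon_i-Z_i\|>C\,\frac{\log m+t}{\sqrt\nu}\right)\le Ce^{-t}
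\]
for all $1\le m\le n$ and $1\le t\le K\log n$.
\end{theorem}

With $m$ fixed, this gives the joint Gaussian limit of \citet{rd}, with the rate $\nu^{-1/2}$. With $m=n$ it gives their uniform bound, in the form $\max_i\|\bQ\hat X_i-X_i\|\le C(\log n/n)^{1/2}$ with probability at least $1-Cn^{-K}$. The next result shows that the rate cannot be improved, even after correcting for bias or changing the covariance matrices.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m=m_n\le n$ satisfy $\nu\le m^{1-\delta}$ for some fixed $\delta>0$. There is $c=c(F,c_0,\delta)>0$ with the following property. For each $n$, let $Z_1,\dots,Z_m$ be any random vectors, defined jointly with $(\bX,\bA)$, which given $\bX$ are independent and Gaussian, with arbitrary means and covariances. Then
\[
\Prob\left(\max_{i\le m}\|\varepsilon_i-Z_i\|\ge c\,\frac{\log m}{\sqrt\nu}\right)\to1.
\]
\end{theorem}

Say that \emph{the central limit theorem holds for $m_n$ nodes} if there are vectors $Z_i$, independent and Gaussian given $\bX$, for which $\max_{i\le m_n}\|\varepsilon_i-Z_i\|\to0$ in probability.

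\begin{corollary}[Range of the central limit theorem]\label{cor:range}
The central limit theorem holds for $m_n$ nodes if and only if $\log m_n=o(\sqrt\nu)$. It holds for all $n$ nodes if and only if $\nu/\log^2n\to\infty$.
\end{corollary}

\subsection{Results for the largest error}
Suppose that $\rho_n\to\rho\in[0,1]$ and $\nu/\log n\to\gamma\in(0,\infty]$. Let $h(z)=e^z-1-z$. For $x\in\mathcal X$ and a unit vector $u$, define
\[
\Lambda_{x,u}(\theta)=
\begin{cases}
\gamma\,\Ex\bigl[\langle x,\xi\rangle\,h(\theta\gamma^{-1/2}u^\top\xi^*)\bigr]&\text{if }\gamma<\infty,\\[2pt]
\theta^2u^\top\bSigma_\rho(x)u/2&\text{if }\gamma=\infty,
\end{cases}
\qquad
R(x,u)=\inf_{\theta>0}\frac{1+\Lambda_{x,u}(\theta)}{\theta}.
\]

\begin{theorem}[Exact uniform error]\label{thm:constant}
Under these conditions,
\[
\sqrt{\frac n{\log n}}\;\max_{i\le n}\|\bQ\hat X_i-X_i\|\to R_\star:=\sup_{x\in\mathcal X,\ \|u\|=1}R(x,u)
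\]
in probability. If $\gamma=\infty$ then $R_\star=\max_{x\in\mathcal X}\{2\|\bSigma_\rho(x)\|\}^{1/2}$, and if $\gamma<\infty$ then $0<R_\star<\infty$.
\end{theorem}

The latent positions have scale $\rho_n^{1/2}$, and on that scale the largest error converges to $R_\star/\sqrt\gamma$. This limit is zero if and only if $\gamma=\infty$.

For the fluctuations, consider the largest studentised error and its Gaussian centring,
\[
T_n=\max_{i\le n}\varepsilon_i^\top\bSigma_{\rho_n}(\xi_i)^{-1}\varepsilon_i,\qquad
b_n=2\log n+(d-2)\log\log n-2\log\Gamma(d/2).
\]
With $\hat\bP_{ij}=\langle\hat X_i,\hat X_j\rangle$, the covariances are estimated by
\[
\hat\bSigma_i=n\,\bJ(\hat\bX^\top\hat\bX)^{-1}\Bigl\{\sum_j\hat\bP_{ij}(1-\hat\bP_{ij})\hat X_j\hat X_j^\top\Bigr\}(\hat\bX^\top\hat\bX)^{-1}\bJ.
\]

\begin{theorem}[Extreme value law]\label{thm:gumbel}
Suppose the eigenvalues of $\bSigma_{\rho_n}(x)$ are bounded away from zero, uniformly in $n$ and $x\in\mathcal X$. Then
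\begin{equation}\label{eq:gumbel}
\Prob(T_n\le b_n+2y)\to\exp(-e^{-y})\quad\text{for all }y\in\R
\end{equation}
if and only if $\nu/\log^3n\to\infty$. In that case \eqref{eq:gumbel} also holds for
\[
\hat T_n=\max_{i\le n}\,n(\hat X_i-\bQ^{-1}X_i)^\top\hat\bSigma_i^{-1}(\hat X_i-\bQ^{-1}X_i).
\]
\end{theorem}

The eigenvalue condition holds, for example, if $0<\langle x,y\rangle<1$ on $\mathcal X^2$.

\begin{remark}[Proof overview]
The error $\varepsilon_i$ is first replaced by
\begin{equation}\label{eq:L}
L_i=\nu^{-1/2}\sum_{j\ne i}(\bA_{ij}-\bP_{ij})\,\xi_j^*.
\end{equation}
The vectors $L_i$ are dependent, since each edge appears in two of them. To prove Theorem~\ref{thm:clt} we interpolate between their joint law and a product of Gaussian laws, and bound the speed of each coordinate along the interpolation. A mixed derivative can be charged to any of the coordinates it involves. Charging it to the coordinate on which the edge has the greatest leverage gives a bound which depends neither on $n$ nor on the conditioning of the covariances. The negative results come from one observation: for every $F$ there is a direction in which all the weights $\xi_j^*$ are non-negative, so that in a sparse graph the errors are skewed in that direction.
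\end{remark}

\subsection{Discussion}
The linearisation \eqref{eq:L} is that of \citet{athreya} and \citet{rd}. We control its remainder by the leave-one-out method of \citet{afwz}, used row by row as in \citet{xie}, and include the argument because we need a particular tail bound.

Bounding a transport distance by the speed of a Gaussian interpolation goes back to \citet{otto}. It was developed for central limit theorems by \citet{bonis} and \citet{fang}, whose symmetrisation of exchangeable pairs appears here as the trapezoid rule. \citet{ruan} studies a single coupling for all coordinates in the Wasserstein central limit theorem. For one sum of bounded vectors, Gaussian approximation with exponentially decaying error is due to \citet{zaitsev}, but the constants grow with the dimension, which for us is $nd$. High-dimensional central limit theorems such as those of \citet{cck} compare probabilities of rectangles and related sets, and do not couple the vectors themselves.

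In the Erd\H{o}s--R\'enyi graph the $L_i$ are scaled, centred degrees. Their approximate independence was studied by \citet{mckay}. Theorems~\ref{thm:constant} and~\ref{thm:gumbel} parallel classical results on the maximum degree, where the scale $\log^3n$ also arises \citep[Chapter~3]{bollobas}.

\section{Implications for stochastic block models}\label{sec:sbm}
\subsection{Gaussian mixtures and confidence regions}
Under a stochastic block model, the points $X_i+n^{-1/2}Z_i$ of Theorem~\ref{thm:clt} are exactly an independent sample from a finite Gaussian mixture, whose components have spread of order $n^{-1/2}$. When $\nu\gg\log^2n$, every aligned point $\bQ\hat X_i$ lies within $o(n^{-1/2})$ of its counterpart in this sample, with probability tending to one. This makes precise the description of the embedding which underlies the recommendation to fit a Gaussian mixture model \citep{athreya,rd}. When $\log n\ll\nu\ll\log^2n$ the communities still separate perfectly, but any such matching misses some point by arbitrarily many standard deviations.

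Theorem~\ref{thm:gumbel} gives a calibrated statement about all nodes. For $\alpha\in(0,1)$ put $y=-\log\{-\log(1-\alpha)\}$ and form the ellipsoids
\[
\bigl\{z\in\R^d:\ n(\hat X_i-z)^\top\hat\bSigma_i^{-1}(\hat X_i-z)\le b_n+2y\bigr\},\qquad i=1,\dots,n.
\]
They can be computed without knowing $F$, $\rho_n$ or $\bQ$. Under the conditions of the theorem, with $\nu\gg\log^3n$, the probability that each contains its own $\bQ^{-1}X_i$ tends to $1-\alpha$.

\subsection{A two-community example}
Take signature $(1,1)$ and let $F$ put equal mass on $v_1=(1,1)^\top/\sqrt2$ and $v_2=(1,-1)^\top/\sqrt2$. The graph is bipartite, with edge probability $\rho_n$ between the communities. Here $\bDelta=\bI/2$, $v_2^*=2v_1$, $v_1^*=2v_2$, and $\bSigma_0(v_k)=2v_kv_k^\top$ is singular, which Theorems~\ref{thm:clt}, \ref{thm:lower} and~\ref{thm:constant} allow. If $\rho_n\to0$ and $\gamma=\infty$, the largest error is asymptotic to $2(\log n/n)^{1/2}$. If $\gamma<\infty$ then
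\[
\rho_n^{-1/2}\max_i\|\bQ\hat X_i-X_i\|\to\inf_{z>0}\frac{2/\gamma+h(z)}{z},
\]
which is the positive root $s$ of $(1+s)\log(1+s)-s=2/\gamma$. At $\gamma=2$ this equals $e-1\approx1.72$, whereas Gaussian errors would give $\sqrt2\approx1.41$.

\section{Conclusion}\label{sec:conclusion}
Uniform consistency and asymptotic normality of adjacency spectral embedding both follow from one approximation of the whole point cloud by independent Gaussian vectors. For every GRDPG satisfying \eqref{eq:standing}, this approximation is accurate on $m$ nodes exactly when $\log m=o(\sqrt\nu)$. We have kept the dimension fixed and have not treated the Laplacian embedding. We have shown the rate $\log m/\sqrt\nu$ to be optimal when $\nu\le m^{1-\delta}$, which is enough to locate the threshold, and make no such claim for denser graphs.

\appendix
\section{Preliminaries}
The positive constants $c$ and $C$ may change from line to line, and depend only on $F$, $c_0$ and the fixed parameters of the statement being proved. We take $n$ large; in tail bounds of the form $Ce^{-t}$ with $t\le K\log n$, small $n$ is covered by increasing $C$. For a matrix, $\|\bM\|$ is the spectral norm, $\bM_i$ is the $i$th row and $\|\bM\|_{\ttinf}=\max_i\|\bM_i\|$. For a random variable or vector, $\|Y\|_r=(\Ex\|Y\|^r)^{1/r}$. We write $g$ for a standard Gaussian vector in $\R^d$, $\bar\Phi$ for the standard normal tail function, $s_{ij}=\bP_{ij}(1-\bP_{ij})$, and
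\[
\bSigma_{n,i}=\Cov(L_i\mid\bX)=\frac1n\sum_{j\ne i}\langle\xi_i,\xi_j\rangle(1-\rho_n\langle\xi_i,\xi_j\rangle)\,\xi_j^*\xi_j^{*\top}.
\]
We use the following published results.

\begin{enumerate}
\item[(P1)] \emph{Bernstein's inequality.} If $Y$ is a sum of independent centred variables bounded by $\tau$, and $\Var Y\le v$, then $\Prob(Y>y)\le\exp\{-y^2/(2v+2\tau y/3)\}$ for $y>0$. Consequently $\|Y\|_r\le C(\sqrt{rv}+r\tau)$ for $r\ge1$.

\item[(P2)] \citep[Theorem~5.2]{leirinaldo} If a graph has independent edges with probabilities at most $\nu/n$, and $\nu\ge c_0\log n$, then $\|\bA-\Ex\bA\|\le C(c_0,K)\sqrt\nu$ with probability at least $1-n^{-K}$.

\item[(P3)] \citep[Theorem~8.2.1]{ags} Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on a Euclidean space, and let $b_t(y)$ be a bounded Borel vector field. Suppose $\frac{d}{dt}\int\varphi\,d\mu_t=\int b_t^\top\nabla\varphi\,d\mu_t$ on $(0,1)$ for all $\varphi\in C_c^\infty$. Then there is a random absolutely continuous path $\Xi$ such that $\Xi_t\sim\mu_t$ for all $t$ and $\dot\Xi_t=b_t(\Xi_t)$ for almost every $t$.

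\item[(P4)] \citep[Theorem~1]{feller} If $Y$ is a sum of independent centred variables bounded by $\tau$, and $\Var Y=1$, then for $1\le y\le c/\tau$, with absolute constants,
\[
\log\Prob(Y>y)=\log\bar\Phi(y)+y^3\,\Ex(Y^3)/6+O(\tau y+\tau^2y^4).
\]

\item[(P5)] \citep[Theorem~2.3.6]{dz} Suppose $a_n\to\infty$ and $a_n^{-1}\log\Ex e^{a_n\theta Y_n}\to\Lambda(\theta)$, where $\Lambda$ is finite and differentiable on $\R$. Then $\liminf a_n^{-1}\log\Prob(Y_n>a)\ge-\inf_{y>a}\Lambda^*(y)$, where $\Lambda^*(y)=\sup_\theta\{\theta y-\Lambda(\theta)\}$.

\item[(P6)] \citep{bentkus} If $V$ is a sum of independent centred vectors in $\R^d$ of norm at most $\tau$, and $\Cov V=\bI$, then $|\Prob(V\in\mathcal C)-\Prob(g\in\mathcal C)|\le C(d)\tau$ for all convex Borel sets $\mathcal C$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:clt}}
\subsection{Linearisation}
Let $\psi(t)=t/\log(e+t)$. Note that $c\sqrt t\le\psi(t)\le t$ for $t\ge1$.

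\begin{lemma}\label{lem:linear}
For each $i$ and $1\le t\le K\log n$, with probability at least $1-Ce^{-t}$,
\[
\|\varepsilon_i-L_i\|\le C\left\{\frac{\psi(t)}{\sqrt\nu}+\frac t{\sqrt n}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\bDelta_n=n^{-1}\sum_j\xi_j\xi_j^\top$. By (P1), $\|\bDelta_n-\bDelta\|\le C\sqrt{t/n}$ with probability at least $1-Ce^{-t}$. We condition on an $\bX$ for which this holds. The non-zero eigenvalues of $\bP$ are those of $\nu\bDelta_n^{1/2}\bJ\bDelta_n^{1/2}$. Hence $p$ are positive, $q$ are negative, and their magnitudes lie in $[c\nu,C\nu]$. Since $\bQ_\bX^\top|\bS|\bQ_\bX=\bX^\top\bX=\nu\bDelta_n$, both $\bQ_\bX$ and its inverse have bounded norm. It follows that $\|\bU\|_{\ttinf}\le Cn^{-1/2}$.

\emph{Step 1: subspaces.} Put $\bE=\bA-\bP$, whose diagonal is deterministic and bounded by $\rho_n$. By (P2), the event $\Omega=\{\|\bE\|\le C\sqrt\nu\}$ has probability at least $1-n^{-K}$. Let $\bE^{(i)}$ be $\bE$ with row and column $i$ set to zero, so that $\|\bE^{(i)}\|\le\|\bE\|$. Let $\bPi$, $\hat\bPi$ and $\bPi^{(i)}$ project onto the $d$ eigenvectors of largest-magnitude eigenvalue of $\bP$, $\bA$ and $\bP+\bE^{(i)}$ respectively. On $\Omega$, by Weyl's inequality, each of these three matrices has $p$ positive and $q$ negative eigenvalues of magnitude in $[c\nu,C\nu]$, and its other eigenvalues are $O(\sqrt\nu)$.

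If $\bM$ is one of them and $\bPi'$ is its projection, then
\[
(\bI-\bPi')\hat\bU\hat\bS=\bM(\bI-\bPi')\hat\bU+(\bI-\bPi')(\bA-\bM)\hat\bU.
\]
On $\Omega$ this yields the Davis--Kahan bound
\begin{equation}\label{eq:dk}
\|\hat\bPi-\bPi'\|=\|(\bI-\bPi')\hat\bU\|\le C\nu^{-1}\|(\bA-\bM)\hat\bU\|.
\end{equation}
Define $\bH=\bU^\top\hat\bU$, $\bD=(\hat\bPi-\bI)\bU$ and $\bD^{(i)}=(\bPi^{(i)}-\bI)\bU$. Then $\hat\bU\bH^\top=\bU+\bD$ and $\bU^\top\bD=-\bD^\top\bD$. By \eqref{eq:dk}, on $\Omega$,
\begin{equation}\label{eq:l2}
\|\bD\|+\|\bD^{(i)}\|\le C\nu^{-1/2},\qquad\|\bU^\top\bD\|+\|\bH^\top\bH-\bI\|\le C\nu^{-1}.
\end{equation}

\emph{Step 2: concentration.} For any $i$ and $1\le s\le(K+1)\log n$, with probability at least $1-Ce^{-s}$,
\begin{gather}
\|(\bE\bU)_i\|\le C\sqrt{\nu s/n},\qquad\|\bU^\top\bE\bU\|\le C\sqrt s,\label{eq:conc1}\\
\|(\bE\bD^{(i)})_i\|\le C\psi(s)\max\bigl\{\|\bD^{(i)}\|_{\ttinf},\ \rho_n^{1/2}\|\bD^{(i)}\|\bigr\}.\label{eq:conc2}
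\end{gather}
Here \eqref{eq:conc1} follows from (P1) and $s\le C\nu$. For \eqref{eq:conc2}, suppose $|a_j|\le1$ and $\rho_n\sum_ja_j^2\le1$. For $\lambda>0$,
\[
\log\Ex\exp\Bigl(\lambda\sum_{j\ne i}\bE_{ij}a_j\Bigr)\le\sum_j\bP_{ij}h(\lambda a_j)\le e^\lambda.
\]
Taking $\lambda=\log(e+s)$ shows that the sum exceeds $(e+2s)/\lambda\le5\psi(s)$ with probability at most $e^{-s}$. Apply this, with both signs, to the rescaled columns of $\bD^{(i)}$, which is independent of row $i$ of $\bE$. The term $j=i$ is at most $\|\bD^{(i)}\|_{\ttinf}$.

\emph{Step 3: rows.} Work on $\Omega$, assume \eqref{eq:conc1} and \eqref{eq:conc2}, and let $M=\|\hat\bU\|_{\ttinf}\ge n^{-1/2}$. The matrix $\bE-\bE^{(i)}$ is supported on row and column $i$, so \eqref{eq:dk} gives
\begin{equation}\label{eq:loo}
\|\bD-\bD^{(i)}\|\le C\nu^{-1}\bigl\{\|(\bE\hat\bU)_i\|+\sqrt\nu M\bigr\}.
\end{equation}
From $\bE\hat\bU=\hat\bU\hat\bS-\bU\bS\bH$ we get $\|(\bE\hat\bU)_i\|\le C\nu M$. Hence $\|\bD^{(i)}\|_{\ttinf}\le\|\bD\|_{\ttinf}+CM\le CM$, and by \eqref{eq:l2} the right side of \eqref{eq:conc2} is at most $C\psi(s)M$. From $\bE\hat\bU\bH^\top=\bE\bU+\bE\bD$ we also get $\|(\bE\hat\bU)_i\|\le2\|(\bE\bU)_i\|+2\|(\bE\bD)_i\|$. Using this in \eqref{eq:loo},
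\begin{align*}
\|(\bE\bD)_i\|&\le\|(\bE\bD^{(i)})_i\|+\|\bE\|\,\|\bD-\bD^{(i)}\|\\
&\le C\psi(s)M+C\sqrt{s/n}+C\nu^{-1/2}\|(\bE\bD)_i\|.
\end{align*}
The last term can be absorbed on the left. Also $\|(\bP\bD)_i\|=\|(\bU\bS\bU^\top\bD)_i\|\le Cn^{-1/2}$. Therefore
\begin{equation}\label{eq:AD}
\|(\bA\bD)_i\|\le C\psi(s)M.
\end{equation}

Take $s=(K+1)\log n$, so that these bounds hold for all $i$ with probability at least $1-Cn^{-K}$. The identity $\hat\bU\hat\bS\bH^\top=\bU\bS+\bE\bU+\bA\bD$ then gives $c\nu M\le C\nu n^{-1/2}+C\psi(s)M$. Since $\psi(s)=o(\nu)$, we conclude that $M\le Cn^{-1/2}$. From now on we assume this, and use \eqref{eq:conc1} and \eqref{eq:AD} for the given $i$ with $s=t$.

\emph{Step 4: alignment.} We have
\[
\bH\hat\bS-\bS\bH=\bU^\top\bE\bU\bH+\bU^\top\bE(\bI-\bPi)\hat\bU,
\]
so $|\bH_{kl}|\,|\hat\bS_{ll}-\bS_{kk}|\le C\sqrt t$ for all $k,l$. The off-diagonal blocks of $\bH$ pair eigenvalues of opposite sign, and are therefore $O(\sqrt t/\nu)$. By \eqref{eq:l2}, the diagonal blocks then have singular values $1+O(1/\nu)$. Hence $\|\bH-\bW_\star\|\le C\sqrt t/\nu$. The function $\phi(z)=\sgn(z)|z|^{-1/2}$ has Lipschitz constant $C\nu^{-3/2}$ on $\{|z|\ge c\nu\}$, so $\|\bH\phi(\hat\bS)-\phi(\bS)\bH\|\le C\sqrt t\,\nu^{-3/2}$. Together these give
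\[
\|\phi(\hat\bS)\bW_\star^\top-\bH^\top\phi(\bS)\|\le C\sqrt t\,\nu^{-3/2}.
\]
As $\hat\bX=\bA\hat\bU\phi(\hat\bS)$,
\[
\hat\bX\bW_\star^\top=\bU|\bS|^{1/2}+\bE\bU\phi(\bS)+\bA\bD\phi(\bS)+\hat\bU\hat\bS\bigl\{\phi(\hat\bS)\bW_\star^\top-\bH^\top\phi(\bS)\bigr\}.
\]
Row $i$ of each of the last two terms has norm at most $C\psi(t)/\sqrt{n\nu}$. Multiply on the right by $\sqrt n\,\bQ_\bX$ and use $\bU\phi(\bS)\bQ_\bX=\bX(\bX^\top\bX)^{-1}\bJ$, which follows from $\bJ\bQ_\bX=\bQ_\bX^{-\top}\bJ$. This gives
\[
\varepsilon_i=\nu^{-1/2}\bJ\bDelta_n^{-1}\sum_j\bE_{ij}\xi_j+O\{\psi(t)/\sqrt\nu\}.
\]
By \eqref{eq:conc1} the sum is $O(\sqrt{\nu t})$, so replacing $\bDelta_n$ by $\bDelta$ costs $O(t/\sqrt n)$. Dropping the term $j=i$ costs $O(\nu^{-1/2})$.
\end{proof}

\subsection{Coupling the linear terms}
The next lemma uses no structure in the edge probabilities.

\begin{lemma}\label{lem:coupling}
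Let a graph have independent edges with arbitrary probabilities $\bP_{ij}$, and let $a_{ij}\in\R^d$, $i\ne j$, be vectors of norm at most one. Put $S_i=\sum_{j\ne i}(\bA_{ij}-\bP_{ij})a_{ij}$. The graph can be coupled with independent vectors $G_i\sim\mathcal N(0,\Cov S_i)$ so that
\[
\|S_i-G_i\|_r\le C(d)\,r\qquad\text{for all }i\text{ and all }r\ge2.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $d$.

\emph{Step 1: notation.} For each $i$, rotate the vectors $a_{ij}$ so that $\Cov S_i$ is diagonal. Stack the $S_i$ into one vector
\[
S=\sum_e(A_e-P_e)v_e,
\]
where $e$ runs over pairs of nodes, and $A_e$, $P_e$ and $s_e$ are the indicator, probability and variance of the edge $e$. Discard pairs with $s_e=0$, and then coordinates of $S$ with zero variance. Each remaining coordinate $\alpha$ belongs to a node, and we write $\alpha\sim\beta$ when $\alpha$ and $\beta$ belong to the same node. The vector $v_e$ has entries in $[-1,1]$ and is supported on the at most $2d$ coordinates at the endpoints of $e$. Let $c_\alpha=\Var S_\alpha$, and define the leverage $\ell_{e\alpha}=v_{e\alpha}^2/c_\alpha$. Then
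\begin{equation}\label{eq:leverage}
\sum_es_e\ell_{e\alpha}=1,\qquad\sum_es_ev_{e\alpha}v_{e\beta}=c_\alpha\mathbf 1\{\alpha=\beta\}\quad\text{for }\alpha\sim\beta.
\end{equation}
For each $e$, let $\prec_e$ order the coordinates at its endpoints by increasing leverage, with ties broken arbitrarily.

\emph{Step 2: smoothing.} Take $G_\alpha\sim\mathcal N(0,c_\alpha)$ and $\eta_\alpha$ with density $1/(\pi\cosh y)$, all independent of each other and of the graph. For $t\in[0,1]$ let
\[
H=\sqrt t\,G+\eta,\qquad Y=Y_t=\sqrt{1-t}\,S+H.
\]
The density $f$ of $H_\alpha$ satisfies $|f^{(k)}|\le Cf$ for $k\le3$ and $f(y-z)\le e^{|z|}f(y)$, because the density of $\eta_\alpha$ does and convolution preserves both properties. For $0\le k\le3$ and $|z|\le1$, put
\[
D_\alpha^{k,z}=(-1)^kf^{(k)}(H_\alpha-z)/f(H_\alpha),\qquad D_\alpha=D_\alpha^{1,0}.
\]
Then $|D_\alpha^{k,z}|\le C$ and $\Ex D_\alpha=0$. Integration by parts gives
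\begin{equation}\label{eq:ibp}
\Ex\varphi^{(k)}(H_\alpha+z)=\Ex\bigl[\varphi(H_\alpha)D_\alpha^{k,z}\bigr]
\end{equation}
for $\varphi\in C_c^\infty(\R)$. Integrating by parts in $G_\alpha$ instead shows that, for $t>0$,
\[
D_\alpha^{k,0}=(tc_\alpha)^{-k/2}\,\Ex\bigl[\mathrm{He}_k(G_\alpha/\sqrt{c_\alpha})\mid H_\alpha\bigr],
\]
where $\mathrm{He}_k$ is the Hermite polynomial of degree $k$. Thus $\|D_\alpha^{k,0}\|_r\le C\{r/(tc_\alpha)\}^{k/2}$. Moreover $\|D_\alpha^{k,z}\|_r\le e\|D_\alpha^{k,0}\|_r$, since $f(y)^{1-r}\le e^{r-1}f(y-z)^{1-r}$. Therefore
\begin{equation}\label{eq:score}
\|D_\alpha^{k,z}\|_r\le C\min\Bigl(1,\frac r{tc_\alpha}\Bigr)^{k/2},\qquad
\|v_{e\alpha}^kD_\alpha^{k,z}\|_r\le C\min\Bigl(1,\frac{r\ell_{e\alpha}}t\Bigr)^{k/2}.
\end{equation}

\emph{Step 3: differentiating the law of $Y_t$.} Let $\varphi$ be a smooth compactly supported function of all the coordinates, let $0<t<1$, and write $\partial_e=\sum_\alpha v_{e\alpha}\partial_\alpha$. Then
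\[
\frac d{dt}\Ex\varphi(Y)=\frac12\sum_\alpha c_\alpha\Ex\partial_\alpha^2\varphi(Y)-\frac1{2\sqrt{1-t}}\sum_e\Ex\bigl[(A_e-P_e)\partial_e\varphi(Y)\bigr].
\]
For $u\in[0,1]$ put $Y^{e,u}=Y+\sqrt{1-t}\,(u-A_e)v_e$, which is independent of $A_e$, and let $\vartheta(u)=\Ex\partial_e\varphi(Y^{e,u})$. The summand for $e$ equals $s_e\{\vartheta(1)-\vartheta(0)\}$, and the trapezoid rule reads
\[
\vartheta(1)-\vartheta(0)=\frac{\vartheta'(0)+\vartheta'(1)}2-\frac12\int_0^1u(1-u)\vartheta'''(u)\,du.
\]
Let $\omega_e=|A_e-P_e|/2$. Then $\Ex\omega_e=s_e$, $\Ex\omega_e^2=s_e/4$, and
\[
s_e\{\vartheta'(0)+\vartheta'(1)\}/2=\sqrt{1-t}\;\Ex[\omega_e\partial_e^2\varphi(Y)].
\]
Hence
\begin{equation}\label{eq:derivative}
\begin{split}
\frac d{dt}\Ex\varphi(Y)={}&\frac12\sum_\alpha c_\alpha\Ex\partial_\alpha^2\varphi(Y)-\frac12\sum_e\Ex\bigl[\omega_e\partial_e^2\varphi(Y)\bigr]\\
&+\frac{1-t}4\sum_es_e\int_0^1u(1-u)\,\Ex\partial_e^4\varphi(Y^{e,u})\,du.
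\end{split}
\end{equation}

We now write the right side as $\sum_\alpha\Ex[V_\alpha\partial_\alpha\varphi(Y)]$. Expand $\partial_e^2$ and $\partial_e^4$ into monomials. In each monomial keep one derivative, and remove the others, together with any shift, by applying \eqref{eq:ibp} conditionally on the graph. The second-order monomials within one node combine with the first sum in \eqref{eq:derivative} through \eqref{eq:leverage}. In every other monomial, keep the coordinate which is largest for $\prec_e$. The result is $V_\alpha=V_\alpha^{(1)}+V_\alpha^{(2)}+V_\alpha^{(3)}$ where, for $\alpha$ at node $i$,
\begin{align*}
V_\alpha^{(1)}&=-\frac12\sum_{\beta\sim\alpha}D_\beta\sum_{e\ni i}(\omega_e-s_e)v_{e\alpha}v_{e\beta},\\
V_\alpha^{(2)}&=-\sum_{e\ni i}\omega_ev_{e\alpha}\sum_{\beta\not\sim\alpha,\ \beta\prec_e\alpha}v_{e\beta}D_\beta,\\
V_\alpha^{(3)}&=\frac{1-t}4\sum_{e\ni i}s_ev_{e\alpha}\sum_k\binom4{k+\mathbf 1_\alpha}\int_0^1u(1-u)\prod_\beta v_{e\beta}^{k_\beta}D_\beta^{k_\beta,z_\beta}\,du.
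\end{align*}
In the last line, $k$ runs over multi-indices of total degree three supported on $\{\beta:\beta\preceq_e\alpha\}$, and the coefficient is multinomial. The product is over all coordinates at the endpoints of $e$, and $z_\beta=\sqrt{1-t}\,(u-A_e)v_{e\beta}$.

\emph{Step 4: the speed of one coordinate.} The inner sum in $V_\alpha^{(1)}$ has independent, centred, bounded terms and variance at most $c_\beta$, and it is independent of $D_\beta$. By (P1) and \eqref{eq:score},
\[
\|V_\alpha^{(1)}\|_r\le C\sum_{\beta\sim\alpha}(\sqrt{rc_\beta}+r)\min\Bigl(1,\frac r{tc_\beta}\Bigr)^{1/2}\le\frac{Cr}{\sqrt t}.
\]
In $V_\alpha^{(2)}$, the term for $e=\{i,j\}$ depends only on $A_e$ and the coordinates of $H$ at $j$. These terms are therefore independent, and they are centred and bounded by $C$. Since $\ell_{e\beta}\le\ell_{e\alpha}$ whenever $\beta\prec_e\alpha$, \eqref{eq:score} bounds their total variance by $C\sum_es_e\ell_{e\alpha}/t=C/t$. Thus
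\[
\|V_\alpha^{(2)}\|_r\le C(\sqrt{r/t}+r).
\]
Given the graph, the factors of each product in $V_\alpha^{(3)}$ are independent. By \eqref{eq:score} and the ordering,
\[
\|V_\alpha^{(3)}\|_r\le C\sum_es_e\min(1,r\ell_{e\alpha}/t)^{3/2}.
\]
Finally, $\int_0^\infty\min(1,a/t)^{3/2}dt=3a$ for $a\ge0$, so \eqref{eq:leverage} yields
\begin{equation}\label{eq:speed}
\int_0^1\|V_\alpha\|_r\,dt\le Cr.
\end{equation}

\emph{Step 5: the coupling.} Let $b_t(y)=\Ex(V\mid Y_t=y)$. This field is bounded, because $V$ is bounded for fixed $n$. It is Borel in $(t,y)$, being a ratio of finite sums, over graphs, of continuous functions. By Step~3 and (P3), there is a random path with $\Xi_t$ distributed as $Y_t$ and $\dot\Xi_t=b_t(\Xi_t)$. Its construction does not involve $r$. By the inequalities of Minkowski and Jensen, and \eqref{eq:speed},
\[
\|\Xi_{1,\alpha}-\Xi_{0,\alpha}\|_r\le\int_0^1\|b_{t,\alpha}(Y_t)\|_r\,dt\le Cr.
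\]
Now $\Xi_0$ is distributed as $S+\eta$ and $\Xi_1$ as $G+\eta$. Given the path, draw $(\bA,\eta)$ from its conditional law given $S+\eta=\Xi_0$. Likewise draw $(G,\eta')$ from the conditional law of $(G,\eta)$ given $G+\eta=\Xi_1$. Then $\bA$ and $G$ have the required laws, and $S-G=\Xi_0-\Xi_1-\eta+\eta'$. Since $\|\eta_\alpha\|_r\le Cr$, summing over the coordinates at node $i$ finishes the proof.
\end{proof}

\subsection{Covariances and completion of the proof}
\begin{lemma}\label{lem:root}
For each $i$ and $1\le t\le K\log n$, we have $\|\bSigma_{n,i}^{1/2}-\bSigma_{\rho_n}(\xi_i)^{1/2}\|\le C\sqrt{t/n}$ with probability at least $1-Ce^{-t}$.
\end{lemma}

\begin{proof}
Condition on $\xi_i$, and put $\bB=\bSigma_{\rho_n}(\xi_i)+(t/n)\bI$ and $\bB'=\bSigma_{n,i}+(t/n)\bI$. Adding $(t/n)\bI$ changes a square root by at most $\sqrt{t/n}$. If $u$ and $u'$ are unit eigenvectors of $\bB$ and $\bB'$, with eigenvalues $b$ and $b'$, then
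\[
u'^\top(\bB'^{1/2}-\bB^{1/2})u=\frac{u'^\top(\bB'-\bB)u}{\sqrt{b'}+\sqrt b}.
\]
Hence $\|\bB'^{1/2}-\bB^{1/2}\|_F\le\|(\bB'-\bB)\bB^{-1/2}\|_F$ in Frobenius norm. The matrices
\[
\langle\xi_i,\xi_j\rangle(1-\rho_n\langle\xi_i,\xi_j\rangle)\,\xi_j^*\xi_j^{*\top}\bB^{-1/2},\qquad j\ne i,
\]
are independent and have norm at most $C\sqrt{n/t}$. Their mean squared Frobenius norm is at most $C\operatorname{tr}\{\bSigma_{\rho_n}(\xi_i)\bB^{-1}\}\le Cd$. Up to an error $O(1/n)$, the matrix $(\bB'-\bB)\bB^{-1/2}$ is their centred sum divided by $n$. Apply (P1) to each entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Given $\bX$, apply Lemma~\ref{lem:coupling} with $a_{ij}$ a fixed multiple of $\xi_j^*$. After adding independent Gaussian components in the kernels of the covariance matrices, we obtain conditionally independent standard Gaussian vectors $g_i$ with
\[
\|L_i-\bSigma_{n,i}^{1/2}g_i\|_r\le Cr/\sqrt\nu\qquad(r\ge2).
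\]
The coupling can be chosen measurably in $\bX$. Indeed, the laws of $(\bA,g_1,\dots,g_n)$ with these marginals and moment bounds form a non-empty subset of a fixed weakly compact set, with closed graph in $\bX$, so the Kuratowski--Ryll-Nardzewski selection theorem applies. The conditional law of $(g_1,\dots,g_n)$ does not depend on $\bX$, so these vectors are independent of $\bX$. Now
\[
\|\varepsilon_i-Z_i\|\le\|\varepsilon_i-L_i\|+\|L_i-\bSigma_{n,i}^{1/2}g_i\|+\|\bSigma_{n,i}^{1/2}-\bSigma_{\rho_n}(\xi_i)^{1/2}\|\,\|g_i\|.
\]
For $1\le t\le(K+1)\log n$, each term is at most $Ct/\sqrt\nu$ with probability at least $1-Ce^{-t}$. For the first this is Lemma~\ref{lem:linear}, for the second it is Markov's inequality with $r=2t$, and for the third it is Lemma~\ref{lem:root} with $\|g_i\|\le C\sqrt t$. Replace $t$ by $t+\log m$ and take a union bound over $i\le m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:range}}
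\subsection{Counting and skewness}
In the remaining proofs, statements about the $L_i$ are conditional on the sequence $\xi_1,\xi_2,\dots$, and become unconditional by dominated convergence or Fatou's lemma. Almost surely, the empirical distribution of this sequence converges weakly to $F$, and its moments of degree at most four converge at rate $O(n^{-1/3})$. We fix such a sequence. Since $\bSigma_\rho(x)$ is a polynomial in $x$,
\begin{equation}\label{eq:covuniform}
\max_i\|\bSigma_{n,i}-\bSigma_{\rho_n}(\xi_i)\|=O(n^{-1/3}).
\end{equation}

\begin{lemma}\label{lem:count}
For $i$ in a set of nodes, let $\mathcal E_i$ be an event determined by row $i$ of $\bA$, and let $N$ count those which occur. Put $\delta_{ij}=\Prob(\mathcal E_i\mid\bA_{ij}=1)-\Prob(\mathcal E_i\mid\bA_{ij}=0)$, or $\delta_{ij}=0$ if $s_{ij}=0$. Then $\Cov(\mathbf 1_{\mathcal E_i},\mathbf 1_{\mathcal E_j})=s_{ij}\delta_{ij}\delta_{ji}$ for $i\ne j$, and $\Var N\le2\Ex N$.
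\end{lemma}

\begin{proof}
The events $\mathcal E_i$ and $\mathcal E_j$ are independent given $\bA_{ij}$, which gives the covariance. Bessel's inequality gives $\sum_{j\ne i}s_{ij}\delta_{ij}^2\le\Var\mathbf 1_{\mathcal E_i}\le\Prob(\mathcal E_i)$. Now use $2\delta_{ij}\delta_{ji}\le\delta_{ij}^2+\delta_{ji}^2$.
\end{proof}

Let $\mu=\Ex\xi$ and $w=\bJ\bDelta\bJ\mu$, so that $w^\top x^*=\langle\mu,x\rangle$. For non-zero $x\in\mathcal X$, the variable $\langle x,\xi\rangle$ is non-negative, and it is not almost surely zero because $\bDelta$ is invertible. Hence $\langle\mu,x\rangle>0$ for all such $x$, and so
\[
\Ex\bigl[\langle x,\xi\rangle\langle\mu,\xi\rangle^k\bigr]>0,\qquad k=2,3.
\]
Fix a compact set $\mathcal B\subseteq\mathcal X\setminus\{0\}$ with $F(\mathcal B)>0$. On $\mathcal B$ these two expectations are bounded away from zero. When $\rho_n\to0$, their values at $x=\xi_i$ equal $\sigma_i^2:=\Var(w^\top L_i)$ and $\sqrt\nu\,\Ex(w^\top L_i)^3$ respectively, up to a uniform $o(1)$. So if $\rho_n\to0$ and $\xi_i\in\mathcal B$, the variable $Y_i=w^\top L_i/\sigma_i$ has unit variance, its summands are bounded by $\tau=C\nu^{-1/2}$, and
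\begin{equation}\label{eq:skew}
\sigma_i\ge c,\qquad c_1\nu^{-1/2}\le\kappa_i:=\Ex Y_i^3\le\tau
\end{equation}
for a constant $c_1>0$.

\subsection{Proof details}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypothesis implies $m\to\infty$ and $\rho_n\to0$. By Lemma~\ref{lem:linear} with $t=2\log m$, we have $\max_{i\le m}\|\varepsilon_i-L_i\|=o(\log m/\sqrt\nu)$ with probability tending to one. It therefore suffices to prove the theorem for $L_i$.

The set $I=\{i\le m:\xi_i\in\mathcal B\}$ has at least $cm$ elements. For $i\in I$, the variable $Y_i'=w^\top Z_i/\sigma_i$ is Gaussian, with mean $a_i$ and standard deviation $a_i'\ge0$, say. For a small constant $\eta>0$ put
\[
x=\eta\sqrt{\log m},\qquad\beta=\frac{c_1x^2}{24\sqrt\nu},\qquad y_i(z)=z+\frac{\kappa_iz^2}6.
\]
Note that $\tau x\le C\eta$ by \eqref{eq:standing}. Let $z\in\{x,2x,3x\}$ and write $y_i(z)\pm\beta=z+\zeta$, so that $\zeta=O(\tau x^2)$. We have
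\[
\log\bar\Phi(z+\zeta)=\log\bar\Phi(z)-z\zeta+O(\zeta^2+|\zeta|/z),\qquad\kappa_i(z+\zeta)^3=\kappa_iz^3+O(\tau^2x^4).
\]
Substituting in (P4), the cubic terms cancel and
\[
\log\Prob\{Y_i>y_i(z)\pm\beta\}=\log\bar\Phi(z)\mp z\beta+O(\tau x+\tau^2x^4).
\]
The ratio of the error term to $z\beta$ is $O(x^{-2}+\eta)$. So for small $\eta$ and large $n$,
\begin{equation}\label{eq:tails}
\Prob\{Y_i>y_i(z)-\beta\}\ge\bar\Phi(z)e^{z\beta/2},\qquad
\Prob\{Y_i>y_i(z)+\beta\}\le\bar\Phi(z)e^{-z\beta/2}.
\end{equation}

The second difference of $z\mapsto y_i(z)-a_i-a_i'z$ over $x,2x,3x$ is $\kappa_ix^2/3\ge8\beta$. This function therefore has magnitude at least $2\beta$ at one of the three points. Choose a point $z$ and a sign shared by all $i$ in a set $I'\subseteq I$ with $|I'|\ge|I|/6$. If the sign is positive, let
\[
N_+=\#\{i\in I':Y_i>y_i(z)-\beta\},\qquad N_-=\#\{i\in I':Y_i'>a_i+a_i'z\}.
\]
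If it is negative, let
\[
N_+=\#\{i\in I':Y_i'\ge a_i+a_i'z\},\qquad N_-=\#\{i\in I':Y_i>y_i(z)+\beta\}.
\]
In either case, a node counted by $N_+$ and not by $N_-$ has $|Y_i-Y_i'|\ge\beta$. By \eqref{eq:tails}, for large $n$,
\[
\Ex N_+\ge|I'|\,\bar\Phi(3x)\ge m^{1-5\eta^2},\qquad
\Ex N_-\le e^{-z\beta/2}\,\Ex N_+\le(1-\nu^{-1/2})\,\Ex N_+.
\]
Both counts have variance at most $2\Ex N_+$, by Lemma~\ref{lem:count} or by independence. Whatever their joint law, Chebyshev's inequality gives
\[
\Prob(N_+\le N_-)\le C\nu/\Ex N_+\le Cm^{5\eta^2-\delta},
\]
which tends to zero if $5\eta^2<\delta$. With probability tending to one, some $i\le m$ therefore has $\|L_i-Z_i\|\ge\sigma_i\beta/\|w\|\ge c\log m/\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Sufficiency is Theorem~\ref{thm:clt} with $t\to\infty$ slowly. If $\log m_n\ge c\sqrt\nu$ along a subsequence, then eventually $\nu\le m_n^{1/2}$ along it, and Theorem~\ref{thm:lower} keeps the discrepancy bounded away from zero.
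\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
By Lemma~\ref{lem:linear} with $t=2\log n$, we have $\max_i\|\varepsilon_i-L_i\|=o(\sqrt{\log n})$ with probability tending to one. So we study $\max_i\|L_i\|$. For bounded $z$,
\[
\log\Ex e^{z(\bA_{ij}-\bP_{ij})}=\bP_{ij}h(z)+O(\bP_{ij}^2)=s_{ij}z^2/2+O(\bP_{ij}|z|^3).
\]
Take $z=\theta(\log n/\nu)^{1/2}u^\top\xi_j^*$ and sum over $j$, using the first form if $\gamma<\infty$ and the second if $\gamma=\infty$. For fixed $\theta\in\R$ and $u$ this gives, uniformly in $i$,
\begin{equation}\label{eq:cgf}
\frac1{\log n}\log\Ex\exp\bigl(\theta\sqrt{\log n}\;u^\top L_i\bigr)=\Lambda_{\xi_i,u}(\theta)+o(1).
\end{equation}

\emph{Upper bound.} Fix $a>R_\star$ and a unit vector $u$. Every $x\in\mathcal X$ has some $\theta>0$ with $\theta a-\Lambda_{x,u}(\theta)>1$. By continuity and compactness, there are $\eta>0$ and finitely many values of $\theta$ such that, for every $x$, one of them gives $\theta a-\Lambda_{x,u}(\theta)>1+\eta$. Chernoff's bound and \eqref{eq:cgf} yield $\Prob(u^\top L_i>a\sqrt{\log n})\le n^{-1-\eta+o(1)}$. A union bound over $i$ and over an arbitrarily fine finite net of directions proves the upper bound.

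\emph{Lower bound.} Fix $x$ and $u$ with $R=R(x,u)>0$, and let $0<a<a'<R$. Write $\Lambda=\Lambda_{x,u}$. Since $\Lambda\ge0$, the definition of $R$ gives $\Lambda^*(R)\le1$. As $\Lambda^*$ is convex and vanishes at zero, $\Lambda^*(a')\le a'/R<1$. Let $I_n$ consist of the $\lceil n/\log n\rceil$ nodes whose $\xi_i$ are nearest to $x$. Since $x$ is in the support of $F$, we have $\max_{i\in I_n}\|\xi_i-x\|\to0$. Apply (P5) and \eqref{eq:cgf} to the node of $I_n$ which minimises the probability below. This gives
\[
\min_{i\in I_n}\Prob(u^\top L_i>a\sqrt{\log n})\ge n^{-a'/R-o(1)}.
\]
The expected number of $i\in I_n$ for which this event occurs tends to infinity. By Lemma~\ref{lem:count} and Chebyshev's inequality, there is such an $i$ with probability tending to one.

The formula for $\gamma=\infty$ follows by minimising over $\theta$. If $\gamma<\infty$, the choice $\theta=1$ shows that $R_\star$ is finite. For $x\in\mathcal B$ and $u=w/\|w\|$ we have $u^\top\xi^*\ge0$, and $h(z)>z^2/2$ for $z>0$. Hence $\Lambda_{x,u}(\theta)>\theta^2u^\top\bSigma_0(x)u/2>0$ for all $\theta>0$. The infimum defining $R(x,u)$ is then attained, and
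\begin{equation}\label{eq:strict}
R(x,u)>\{2u^\top\bSigma_0(x)u\}^{1/2}>0.
\end{equation}
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:gumbel}}
\subsection{Sufficiency}
The chi-squared tail satisfies
\begin{equation}\label{eq:chi}
\Prob(\|g\|>x)\sim(x^2/2)^{d/2-1}e^{-x^2/2}/\Gamma(d/2),\qquad x\to\infty.
\end{equation}
So $n\Prob(\|g\|^2>b_n+2y)\to e^{-y}$, and \eqref{eq:gumbel} holds for $\max_i\|g_i\|^2$. By Theorem~\ref{thm:clt}, with probability tending to one,
\[
\Bigl|T_n-\max_i\|g_i\|^2\Bigr|\le C(\log n)^{3/2}/\sqrt\nu,
\]
and the right side tends to zero if $\nu/\log^3n\to\infty$.

Because $\bJ\bQ^{-\top}=\bQ\bJ$, replacing every $\hat X_j$ by $\bQ\hat X_j$ changes $\hat\bSigma_i$ into $\bQ\hat\bSigma_i\bQ^\top$. Thus $\bQ\hat\bSigma_i\bQ^\top$ is given by the formula for $\bSigma_{\rho_n}(x)$, with $F$ replaced by the empirical distribution of the points $\xi_j+\nu^{-1/2}\varepsilon_j$ and $x$ by the $i$th of them. With probability tending to one it is therefore within $C(\log n/\nu)^{1/2}$ of $\bSigma_{\rho_n}(\xi_i)$ for all $i$. Since $\hat T_n=\max_i\varepsilon_i^\top(\bQ\hat\bSigma_i\bQ^\top)^{-1}\varepsilon_i$, we then have $|\hat T_n-T_n|\le C(\log n)^{3/2}/\sqrt\nu\to0$.

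\subsection{A lower bound for radial tails}
Let $du$ denote the uniform probability measure on the unit sphere of $\R^d$.

\begin{lemma}\label{lem:radial}
Let $V$ be a sum of independent centred vectors of norm at most $\tau$, with $\Cov V=\bI$. As $x\to\infty$ and $\tau x^2\to0$, uniformly in $V$,
\[
\Prob(\|V\|>x)\ge\{1-o(1)\}\,\Prob(\|g\|>x)\int\exp\bigl\{x^3\,\Ex(u^\top V)^3/6\bigr\}\,du.
\]
\end{lemma}

\begin{proof}
Let $\Psi(z)=\int e^{zu_1}du$, $f(s)=\mathbf 1\{s>x\}/\Psi(xs)$ and $\Lambda(\theta)=\log\Ex e^{\theta^\top V}$. Write $\Ex_u$ for expectation under the measure with density $\exp\{xu^\top V-\Lambda(xu)\}$. Since $\int e^{xu^\top V}du=\Psi(x\|V\|)$,
\begin{equation}\label{eq:tilt}
\Prob(\|V\|>x)=\int e^{\Lambda(xu)}\,\Ex_uf(\|V\|)\,du.
\end{equation}
On $\{\|\theta\|\le1/\tau\}$, the third derivatives of $\Lambda$ are $O(\tau)$ and the fourth are $O(\tau^2)$. Hence
\[
\Lambda(xu)=x^2/2+x^3\,\Ex(u^\top V)^3/6+o(1).
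\]
Under the tilted measure the summands are still independent, and $V$ has mean $xu+O(\tau x^2)$ and covariance $\bI+O(\tau x)$. Changing this covariance to $\bI$ moves a Gaussian law by $O(\tau x)$ in total variation. So by (P6), the tilted distribution function of $\|V\|$ is within $O(\tau x)=o(1/x)$ of that of $\|au+g\|$, for some $a=x+o(1)$. As $f$ has total variation $2/\Psi(x^2)$,
\[
\Ex_uf(\|V\|)=\Ex f(\|au+g\|)+o(\vartheta),\qquad\vartheta=\{\sqrt{2\pi}\,x\,\Psi(x^2)\}^{-1}.
\]

The density of $\|au+g\|$ is $p_a(s)=p_0(s)e^{-a^2/2}\Psi(as)$, where $p_0(s)=s^{d-1}e^{-s^2/2}/k_d$ and $k_d=2^{d/2-1}\Gamma(d/2)$. Laplace's method gives $\Psi(z)\sim k_d(2\pi)^{-1/2}z^{-(d-1)/2}e^z$. Hence $p_a(s)\to(2\pi)^{-1/2}$ whenever $a$ and $s$ are both $x+o(1)$. Integrating over $[x,x+x^{-1/2}]$, and using $\Psi(x^2+z)\le\Psi(x^2)e^z$ for $z\ge0$, gives $\Ex f(\|au+g\|)\ge\{1-o(1)\}\vartheta$. Finally,
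\[
\Prob(\|g\|>x)\sim\frac{p_0(x)}x=\frac{p_x(x)\,e^{x^2/2}}{x\,\Psi(x^2)}\sim e^{x^2/2}\vartheta.
\]
Substitute these estimates in \eqref{eq:tilt}.
\end{proof}

\subsection{Necessity}
Suppose that $\lambda_n:=(\log n)^{3/2}/\sqrt\nu\ge\lambda_0>0$ along a subsequence, to which we restrict. Then $\rho_n\to0$. The eigenvalue condition excludes $0$ from $\mathcal X$, so we may take $\mathcal B=\mathcal X$ in \eqref{eq:skew}. Let $V_i=\bSigma_{n,i}^{-1/2}L_i$. Its summands have norm at most $\tau=C\nu^{-1/2}$, and $Y_i=u_i^\top V_i$ for a unit vector $u_i$. By Lemma~\ref{lem:linear} and \eqref{eq:covuniform}, with probability tending to one,
\[
T_n^{1/2}\ge\max_i\|V_i\|-\zeta_n,\qquad\zeta_n=\frac{C\log n}{\sqrt\nu\,\log\log n}.
\]
Fix $y$, and put $x=(b_n+2y)^{1/2}+\zeta_n$ and $\mathcal E_i=\{\|V_i\|>x\}$. Then $x\sim\sqrt{2\log n}$ and $x\zeta_n=o(\lambda_n)$, so \eqref{eq:chi} gives
\begin{equation}\label{eq:baseline}
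n\Prob(\|g\|>x)=\exp\{-y+o(\lambda_n)\}.
\end{equation}
Since $1-\exp(-e^{-y})\le e^{-y}$, it suffices to find $y>0$ with $\liminf\Prob(\bigcup_i\mathcal E_i)>e^{-y}$. After passing to a further subsequence, there are three cases.

\emph{Case 1: $\nu/\log n\to\gamma<\infty$.} Use the lower bound of Appendix~\ref{app:constant} with $u=w/\|w\|$, together with \eqref{eq:strict} and \eqref{eq:covuniform}. With probability tending to one, some $i$ has $Y_i>(\sqrt2+c)\sqrt{\log n}>x$. So $\Prob(\bigcup_i\mathcal E_i)\to1$.

\emph{Case 2: $\nu/\log n\to\infty$ and $\nu\le(\log n)^{5/2}$.} Here $\tau x\to0$ and $\lambda_n\ge(\log n)^{1/4}$. Also $\bar\Phi(x)\ge cx^{1-d}\,\Prob(\|g\|>x)$. By (P4), \eqref{eq:skew} and \eqref{eq:baseline},
\[
n\Prob(\mathcal E_i)\ge n\Prob(Y_i>x)\ge\exp(c\lambda_n-C\log\log n)\to\infty
\]
uniformly in $i$. Lemma~\ref{lem:count} gives $\Prob(\bigcup_i\mathcal E_i)\to1$.

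\emph{Case 3: $\nu>(\log n)^{5/2}$.} Now $\tau x^2\to0$, so Lemma~\ref{lem:radial} applies to each $V_i$. The cubic form $u\mapsto\sqrt\nu\,\Ex(u^\top V_i)^3$ has bounded coefficients and is at least $c_1$ at $u_i$. It is therefore at least $c_1/2$ on a set of directions of measure at least $c$. Because the form is odd, the exponential in the lemma may be replaced by a hyperbolic cosine. The integral is thus at least
\[
1+c\{\cosh(c\lambda_n)-1\}\ge e^{3c_2\lambda_n},
\]
where $c_2>0$ depends on $\lambda_0$ but not on $y$. By \eqref{eq:baseline}, $n\Prob(\mathcal E_i)\ge e^{-y+2c_2\lambda_0}$ for all $i$ and large $n$.

In the other direction, (P1) and a finite net of directions give $\Prob(\mathcal E_i\mid\bA_{ij})\le n^{-3/4}$ for all $i\ne j$, since removing one summand moves $V_i$ by at most $\tau$ and $x^2/2\sim\log n$. We can therefore choose a set $I$ of nodes with $\sum_{i\in I}\Prob(\mathcal E_i)\to\theta:=e^{-y+c_2\lambda_0}$. By Lemma~\ref{lem:count}, the absolute covariances between distinct events sum to at most $n\nu\cdot n^{-3/2}\to0$. Bonferroni's inequality now gives
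\[
\liminf\Prob\Bigl(\bigcup_{i\in I}\mathcal E_i\Bigr)\ge\theta-\theta^2/2,
\]
which exceeds $e^{-y}$ once $y$ is large. Thus \eqref{eq:gumbel} fails in every case.\qed

\end{document}
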